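# A Short Proof of the Global Convergence Rate of Cubically Enhanced Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Agafonov et al. (2025) gave Quasi-Newton methods an explicit stepsize and stated a global bound for convex, semi-strongly self-concordant functions. The bound is the sum of an $\mathcal O(1/k)$ term proportional to the Hessian inexactness and an $\mathcal O(1/k^2)$ term. We prove it by a two-case induction: a short step ends at a nearly optimal point, and a long step contracts the optimality gap. The proof uses Taylor's formula and convexity, with no weight sequences or summation. It lowers the stated constants $9/2$ and $3$ to $2$ and $8/3$, whereas the original argument, once a miscalculated sum is repaired, yields only $9$ in place of $3$. We also correct two slips in the printed statement and show by counterexamples that it fails without the corrections.

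## 1 Introduction

Quasi-Newton methods replace the Hessian in Newton's method by a cheaper positive definite matrix $\mathbf B_k$. Applied to the convex problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

they iterate

$$x_{k+1}=x_k-\eta_k\mathbf B_k^{-1}\nabla f(x_k).\tag{2}$$

One route to global rates for such methods goes through cubic regularization (Nesterov and Polyak, 2006). It was extended to inexact Hessians by Ghadimi et al. (2017), and later to Quasi-Newton approximations (Kamzolov et al., 2023; Scieur, 2024). Hanzely et al. (2022) observed that measuring the cubic term in the local Hessian norm turns the regularized step into a damped Newton step. Agafonov et al. (2025) carried this idea over to (2) and obtained the *Cubically Enhanced Quasi-Newton* (CEQN) method. Their main result, Theorem 1, is its global rate.

Their proof follows Ghadimi et al. (2017). It bounds the error of an inexact Taylor model from both sides and compares $x_{k+1}$ with a point of the segment $[x_k,x_*]$. This gives a recursion with two additive errors. The recursion is divided by a product of weights and telescoped, and the two resulting series are estimated. We know of no other route to this theorem in the literature.

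Here we show that there is no need to accumulate errors. The length of the current step alone tells us why the next iterate satisfies the bound.

### 1.1 Contributions

- **A two-case proof.** The rate follows from one inequality for short steps and one for long steps. Both are proved from the assumptions, without external lemmas.
- **The stated constants, improved.** We obtain $2$ and $8/3$ in place of $9/2$ and $3$. The recursion used in the original proof cannot give the constant $3$ under any choice of weights.
- **A precise statement.** We cover all admissible parameters, make the dependence on them explicit, and restore a factor $4$ missing from the printed stepsize.

### 1.2 Notation

Let $x_*$ solve (1), and let $\delta_k=f(x_k)-f(x_*)$. For $\mathbf B\succ0$, put

$$\langle u,v\rangle_{\mathbf B}=\langle \mathbf Bu,v\rangle,\qquad \|v\|_{\mathbf B}=\langle v,v\rangle_{\mathbf B}^{1/2},\qquad \|g\|^*_{\mathbf B}=\langle g,\mathbf B^{-1}g\rangle^{1/2}.$$

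When $\mathbf B=\nabla^2f(x)$, we write $\|v\|_x$ and $\|g\|_x^*$. The step length and the distance to the solution are

$$r_k=\|x_{k+1}-x_k\|_{\mathbf B_k},\qquad d_k=\|x_*-x_k\|_{\mathbf B_k}.$$

## 2 Step-Length Perspective on CEQN

Given $\theta,L>0$, Agafonov et al. (2025, Eq. (5)) define the CEQN step by

$$x_{k+1}=x_k+\operatorname*{argmin}_{v\in\mathbb R^n}\Big\{\langle\nabla f(x_k),v\rangle+\tfrac\theta2\|v\|_{\mathbf B_k}^2+\tfrac L3\|v\|_{\mathbf B_k}^3\Big\}.\tag{3}$$

We use only its optimality condition,

$$\nabla f(x_k)=-(\theta+Lr_k)\,\mathbf B_k(x_{k+1}-x_k).\tag{4}$$

Thus CEQN is the update (2) with $1/\eta_k=\theta+Lr_k$. Substituting $r_k=\eta_k\|\nabla f(x_k)\|^*_{\mathbf B_k}$ gives

$$\eta_k=\frac{2}{\theta+\sqrt{\theta^2+4L\|\nabla f(x_k)\|^*_{\mathbf B_k}}}.\tag{5}$$

The closed form printed in that paper omits the factor $4$, so it performs step (3) with $L/4$ in place of $L$. Their proof concerns step (3), and so does ours. Appendix C shows that their theorem is false if the factor is left out.

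## 3 Convergence Results

We keep the two assumptions of Agafonov et al. (2025). The first is due to Hanzely et al. (2022).

**Assumption 1.** The convex function $f\in C^2$ is *semi-strongly self-concordant*: its Hessian is positive definite, and

$$\|(\nabla^2f(y)-\nabla^2f(x))v\|_x^*\le L_{\rm semi}\|y-x\|_x\|v\|_x\qquad\text{for all }x,y,v\in\mathbb R^n.$$

**Assumption 2.** There are $0\le\underline\alpha\le1$ and $\overline\alpha\ge0$ such that, at every iterate,

$$(1-\underline\alpha)\mathbf B_k\preceq\nabla^2f(x_k)\preceq(1+\overline\alpha)\mathbf B_k.$$

Throughout this section both assumptions hold, the iterates are generated by (3), and

$$\theta\ge1+\overline\alpha,\qquad L\ge\tfrac12(1+\overline\alpha)^{3/2}L_{\rm semi}.\tag{6}$$

We abbreviate $\mu=1-\underline\alpha\in[0,1]$. Apart from convexity, the assumptions enter only through a scalar estimate of the curvature along a ray.

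**Lemma 1.** For all $v\in\mathbb R^n$ and $\tau\ge0$,

$$\frac{\mu\|v\|_{\mathbf B_k}^2}{1+2L\tau\|v\|_{\mathbf B_k}}\le\|v\|^2_{x_k+\tau v}\le\big(\theta+2L\tau\|v\|_{\mathbf B_k}\big)\|v\|_{\mathbf B_k}^2.$$

The next two lemmas hold at every iteration. The first is useful when $r_k$ is small, and the second when $r_k$ is large.

**Lemma 2 (short steps).**

$$\delta_{k+1}\le\big(\theta-\mu+\tfrac43Lr_k\big)\,r_k\big(d_k-\tfrac12r_k\big).$$

**Lemma 3 (long steps).** We have $r_k\le2d_k$. Moreover, if $t\ge0$ and $t^2(r_k^2+d_k^2)\le r_k^2$, then

$$\delta_{k+1}\le(1-t)\,\delta_k.$$

Switching between them at the threshold $r_k=2D/(k+1)$ gives the main result.

**Theorem 1.** Let $K\ge0$ and $D=\max_{0\le k\le K+1}\|x_k-x_*\|_{\mathbf B_k}$. For all parameters satisfying (6),

$$f(x_{K+1})-f(x_*)\le\frac{2(\theta-1+\underline\alpha)D^2}{K+2}+\frac{16\,LD^3}{3(K+1)(K+2)}.\tag{7}$$

In particular, with equality in (6),

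$$f(x_{K+1})-f(x_*)\le\frac{2(\underline\alpha+\overline\alpha)D^2}{K+2}+\frac83\cdot\frac{(1+\overline\alpha)^{3/2}L_{\rm semi}D^3}{(K+1)(K+2)}.\tag{8}$$

The proofs are in Appendix B. For every $K\ge0$, inequality (8) implies, term by term, the bound stated by Agafonov et al. (2025, Theorem 1):

$$f(x_{K+1})-f(x_*)\le\frac{9(\underline\alpha+\overline\alpha)D^2}{2(K+3)}+\frac{3(1+\overline\alpha)^{3/2}L_{\rm semi}D^3}{(K+1)(K+2)}.\tag{9}$$

**Dependence on the parameters.** Bound (9) is printed under the inequalities (6), but its derivation uses them as equalities. For larger parameters the bound must depend on $\theta$ and $L$, as (7) does. To see this, take $f(x)=x^2/2$, $\mathbf B_k=1$, $x_0=1$ and $\underline\alpha=\overline\alpha=L_{\rm semi}=0$. The right side of (9) is zero, yet $x_1\ne0$ whenever $\theta>1$ or $L>0$.

**Comparison with the original proof.** That proof uses the estimate

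$$\sum_{k=0}^K\frac{9(k+1)(k+2)}{2(k+3)^2}\le\frac{3K}2$$

from Ghadimi et al. (2017, Eq. (2.23)). The summands tend to $9/2$, so the estimate is false, and repairing it turns the constant $3$ in (9) into $9$.

Other weights do not help. With exact Hessians and $L_{\rm semi}D^3=1$, the underlying recursion is

$$\delta_{k+1}\le\min_{\gamma\in[0,1]}\big\{(1-\gamma)\delta_k+\tfrac13\gamma^3\big\}=\delta_k-\tfrac23\delta_k^{3/2}\qquad(0<\delta_k\le1).$$

If equality holds throughout, then $\delta_{k+1}^{-1/2}-\delta_k^{-1/2}\to1/3$, and hence $k^2\delta_k\to9$.

## 4 Limitations

As in the original theorem, $D$ depends on the trajectory, and Assumption 2 is a hypothesis that we do not verify for any particular Quasi-Newton update. We treat only the non-adaptive method, and we do not claim that the constants in (7) are optimal.

# Appendix

## A Other Related Works

Lemma 3 is closest to results on ball oracles. Minimizing a convex function exactly over a ball contracts the gap at a rate set by the ratio of the radius to the distance from the solution (Carmon et al., 2020; Gruntkowska et al., 2025, Theorem 8.1; Richtárik and Li, 2026). Lemma 3 shows that a single explicit CEQN step has a guarantee of the same kind.

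The lower bound in Lemma 1 comes from exchanging the two points in the assumption, as Rodomanov and Nesterov (2021) do for strongly self-concordant functions. The cubic upper bound (11) below is that of Hanzely et al. (2022) and Agafonov et al. (2025), and we rederive it.

Sorting iterations into two types is also an established device. Mishchenko (2023) sorts them by the ratio of consecutive gradient norms, and Agafonov et al. (2025, Lemma 2) compare the step length with the inexactness level. Appendix C of the latter paper contains a second argument, based on gradient norms. It gives the rate $\mathcal O(k^{-2})$ only while the gradient is large, so it does not yield (9).

## B Convergence Analysis

Fix $k$ and drop it from the notation. Write $x=x_k$, $r=r_k$, $d=d_k$ and $\|\cdot\|=\|\cdot\|_{\mathbf B_k}$, and put

$$h=x_{k+1}-x,\qquad e=x_*-x,\qquad\lambda=\theta+Lr.$$

**Proof of Lemma 1.** Let $y=x+\tau v$. Assumption 1, used at $x$ and then at $y$, gives

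$$\|v\|_y^2\le(1+\tau L_{\rm semi}\|v\|_x)\|v\|_x^2,\qquad \|v\|_x^2\le(1+\tau L_{\rm semi}\|v\|_y)\|v\|_y^2.$$

If $\|v\|_y\le\|v\|_x$, the second inequality yields $\|v\|_y^2\ge\|v\|_x^2/(1+\tau L_{\rm semi}\|v\|_x)$. Otherwise this bound is trivial. Now insert $\mu\|v\|^2\le\|v\|_x^2\le(1+\overline\alpha)\|v\|^2$ and (6). ∎

By (4), Taylor's formula reads

$$f(x+v)=f(x)-\lambda\langle h,v\rangle_{\mathbf B}+\int_0^1(1-\tau)\|v\|_{x+\tau v}^2\,\mathrm d\tau,\tag{10}$$

so the upper bound of Lemma 1 gives

$$f(x+v)\le f(x)-\lambda\langle h,v\rangle_{\mathbf B}+\tfrac\theta2\|v\|^2+\tfrac L3\|v\|^3.\tag{11}$$

**Proof of Lemma 2.** Apply $d^2/u\ge2rd-r^2u$ with $u=1+2L\tau d$ to the lower bound of Lemma 1. Since $0\le\mu\le1$, we get

$$\|e\|_{x+\tau e}^2\ge\mu(2rd-r^2)-2L\tau r^2d.$$

Take $v=e$ in (10), using $\langle h,e\rangle_{\mathbf B}\le rd$, and take $v=h$ in (11):

$$\delta_k\le(\theta+Lr)rd-\mu\big(rd-\tfrac12r^2\big)+\tfrac L3r^2d,\qquad \delta_{k+1}-\delta_k\le-\tfrac\theta2r^2-\tfrac{2L}3r^3.$$

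The sum of these two inequalities is the claim. ∎

**Proof of Lemma 3.** If $\|v\|\le\frac32r$, then $\frac L3\|v\|^3\le\frac{Lr}2\|v\|^2$, and (11) gives

$$f(x+v)\le f(x)+\tfrac\lambda2\big(\|v-h\|^2-r^2\big).\tag{12}$$

Let $c=\langle h,e\rangle_{\mathbf B}$. By (12) with $v=h$, and by convexity, $\frac\lambda2r^2\le\delta_k\le\lambda c$. Hence $r^2\le2c\le2rd$, which proves $r\le2d$.

Now move past $x_{k+1}$, directly away from $x_*$, by taking $v=h+t(h-e)$. The hypothesis on $t$ and the inequality $2c\ge r^2$ give

$$\|v-h\|^2=t^2(r^2+d^2-2c)\le r^2-2t^2c,$$

$$\|v\|^2=r^2+2t(r^2-c)+\|v-h\|^2\le(2+t-t^2)r^2\le\tfrac94r^2.$$

So (12) applies, and $f(x+v)\le f(x)-t^2\lambda c\le f(x)-t^2\delta_k$. Since $(1+t)x_{k+1}=(x+v)+tx_*$, convexity yields

$$(1+t)\delta_{k+1}\le f(x+v)-f(x_*)\le(1-t^2)\delta_k.$$

Divide by $1+t$. ∎

**Proof of Theorem 1.** We may assume $D>0$. For $k\ge1$, put

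$$b_k=\Big(\theta-\mu+\frac{8LD}{3k}\Big)\frac{2D^2}{k+1}.$$

We prove $\delta_{k+1}\le b_{k+1}$ by induction on $k=0,\dots,K$. The case $k=K$ is (7).

*Short step: $r\le2D/(k+1)$.* This includes $k=0$, because $r\le2d$. We have

$$r\big(d-\tfrac r2\big)\le r\big(D-\tfrac r2\big)\le\frac{rD^2}{D+r/2}\le\frac{2D^2}{k+2},$$

so Lemma 2 gives $\delta_{k+1}\le b_{k+1}$.

*Long step: $r>2D/(k+1)$.* Then $k\ge1$, and

$$r^2+d^2\le\frac{4+(k+1)^2}4\,r^2\le\frac{(k+2)^2}4\,r^2.$$

Lemma 3 with $t=2/(k+2)$ gives $\delta_{k+1}\le\frac k{k+2}\,b_k\le b_{k+1}$. ∎

## C The Stepsize without the Factor 4

This section only justifies the correction made in Section 2. The proof of Theorem 1 does not use it.

**Proposition 1.** Suppose $4L$ is replaced by $L$ in (5). Then (9) can fail for $n=1$, $K=2$, $\underline\alpha=1$ and $\overline\alpha=0$, with equality in (6).

**Proof.** We make the iterates jump back and forth across the minimizer. For small $\varepsilon>0$, let

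$$(x_0,x_1,x_2,x_3)=(-1,\ 1,\ -1+\varepsilon,\ 1-\varepsilon).$$

For $j\le2$, put $\ell_j=|x_{j+1}-x_j|$ and $p_j=4/\ell_j^2=1+j\varepsilon+O(\varepsilon^2)$. Put $p_3=5/4$ and $w(x)=\min_jp_j|x-x_j|$.

Consider the triangle over $[-1,1]$ whose sides have slopes $p_0$ and $-p_1$. Its area is $2p_0p_1/(p_0+p_1)=1+\varepsilon/2+O(\varepsilon^2)$. The region under $w$ on $[x_2,x_3]$ is obtained from it by removing two triangles with base $\varepsilon$ and heights

$$\frac{\varepsilon p_0p_2}{p_2-p_0}=\frac12+O(\varepsilon),\qquad\frac{\varepsilon p_1p_3}{p_3-p_1}=O(\varepsilon).$$

Therefore $S=\int_{x_2}^{x_3}w=1+\varepsilon/4+O(\varepsilon^2)>1$.

*The function.* For large $N$, define $f$ up to a constant by

$$f''(x)=\min_j\big\{p_j^{2/3}+Np_j|x-x_j|\big\},\qquad f'(x_2)=-f'(x_3).$$

If $j$ attains the minimum at $x$, then

$$f''(y)-f''(x)\le Np_j|y-x|\le Nf''(x)^{3/2}|y-x|.$$

Applying this at whichever of the two points has the smaller $f''$ proves Assumption 1 with $L_{\rm semi}=N$. Moreover, $f'$ is negative at $x_0,x_2$ and positive at $x_1,x_3$, and

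$$g_j:=\lim_{N\to\infty}|f'(x_j)|/N\ge S/2>1/2.$$

*The Hessian approximations.* With $\theta=1$ and $L=N/2$, the modified step takes $x_j$ to $x_{j+1}$ exactly when

$$|f'(x_j)|=\mathbf B_j\ell_j+\tfrac N8\mathbf B_j^{3/2}\ell_j^2.$$

Define $\mathbf B_0,\mathbf B_1,\mathbf B_2>0$ by this equation, and set $\mathbf B_3=p_3^{2/3}\ge f''(x_3)$. For $j\le2$, as $N\to\infty$,

$$\mathbf B_j^{3/2}\to2g_jp_j>p_j\ge f''(x_j)^{3/2}.$$

So Assumption 2 holds for large $N$.

*The violation.* Let $N\to\infty$ and then $\varepsilon\to0$. Then $f''/N\to1-|x|$ uniformly on $[-1,1]$. It follows that $x_*\to0$, that $\mathbf B_j\to1$ for $j\le2$, and that $D^3\to5/4$. After division by $N$, the left side of (9) tends to $\int_0^1(1-x)^2\,\mathrm dx=\frac13$, while the right side tends to $\frac3{12}\cdot\frac54=\frac5{16}<\frac13$. ∎
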